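# Optimal Bounded-gain Linear Filters for Fixed-time Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wei and Chen obtained fixed-time gradient methods by passing the α-th power of the gradient norm, $0<\alpha\le2$, through a linear filter whose output drives a normalized gradient flow. We determine how far this design can be improved by any linear time-invariant filter that starts from rest and has peak gain at most $G$. The objective satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, and time is measured in units of $1/a$, where $a=\alpha G\mu$. If $\mu$ is known, the least worst-case convergence time is exactly $7/4$, and the only optimal filter is a pure delay of $5/8$. If $\mu$ is known up to a factor $K$, the optimum is $\ln\ln K+2\ln\ln\ln K+o(1)$ as $K\to\infty$. One explicit filter gives fixed-time convergence for every $\mu>0$, within time $\ln\ln(1/a)+3\ln\ln\ln(1/a)+1+o(1)$ as $\mu\to0$. No single filter in the class lowers the additive constant $1$ for all small $\mu$. All the lower bounds already hold for quadratic objectives.

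## I. Introduction

The gradient method (GM) is often studied in continuous time, where it becomes a feedback system. The classical flow approaches a minimum point only asymptotically. Normalizing the gradient gives finite-time convergence [1], [2], but the time depends on the initial point. Fixed-time convergence [3] asks for a bound that is uniform over initial points. Under the Polyak–Łojasiewicz (PL) inequality, it can be obtained by combining two powers of the gradient norm [4], [5].

Chen, Wei and Chen [6] obtain it from memory instead. Their flow is $\dot x=-\theta\nabla f/\|\nabla f\|^\alpha$, with $\theta(0)=0$ and either

$$\dot\theta=-\lambda\theta+\rho\|\nabla f\|^\alpha\qquad\text{or}\qquad \mathscr D^\beta\theta=\rho\|\nabla f\|^\alpha ,$$

where $\mathscr D^\beta$ is the Caputo derivative of order $0<\beta<1$. The fractional design is pursued in [7]. Both laws are linear filters, and each has a cost. The first has finite gain $\rho/\lambda$ and lets $\theta$ decay after arrival, but it works only when the strong convexity constant $\mu$ exceeds a threshold. The second works for every $\mu$, but its gain is infinite, so a small persistent input makes $\theta$ unbounded.

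This raises two questions. Which filter of a given gain is fastest? Can one filter of finite gain serve every $\mu$, and at what price? Theorem 1 answers the first question exactly. Theorems 2 and 3 answer the second, with lower and upper bounds on the normalized time that agree up to $o(1)$.

Continuous-time lower bounds need a normalization that prevents a rescaling of time [8]. Here the gain provides it. Abdel Aal et al. [9] bound arrival times under an envelope on the speed in terms of the current state, and Betti et al. [10] optimize a memoryless dissipation schedule. Neither optimizes a filter. Our problem reduces to locating the first zero of a solution of a scalar equation with distributed delay. Oscillation theory studies whether such zeros exist [11]–[13]. Bernard and Crauste [14] show that, for a given mean, a single delay is extremal for stability. To our knowledge, the extremal problems for the first zero solved below are new. The reduction itself (Lemma 1) adapts the comparison argument of [6]. Spreading a unit mass over logarithmic scales, as in Section IV, is familiar from the method of mixtures for the law of the iterated logarithm [15].

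Section II sets up the model and the reduction. Section III treats known $\mu$, Section IV treats unknown $\mu$, and Section V concludes.

**Notations:** Functions of time vanish for $t<0$, and $*$ is convolution. For a signed measure $\nu$ on $[0,\infty)$, $\|\nu\|$ is its total variation, $\nu^\pm$ are its positive and negative parts, and $(\nu*u)(t)=\int_{[0,t]}u(t-s)\,\nu(ds)$. The unit mass at $s$ is $\delta_s$. We write $y_+=\max\{y,0\}$, $\ln_2=\ln\ln$ and $\ln_3=\ln\ln\ln$.

## II. Preliminaries

**Definition 1.** For $\mu>0$, the class $\mathcal P_\mu$ consists of the functions $f:\mathbb R^n\to\mathbb R$ that have a locally Lipschitz gradient and a finite infimum $f^*$, and satisfy

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\quad\text{for all }x.$$

This class contains the smooth $\mu$-strongly convex functions considered in [6]; see [16].

**Definition 2.** A *filter* is a signed Borel measure $\nu$ on $[0,\infty)$ with $\|\nu\|\le1$. For fixed $G>0$ and $0<\alpha\le2$, its GM is

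$$\dot x=-\theta\,\frac{\nabla f(x)}{\|\nabla f(x)\|^\alpha},\qquad \theta=G\,\nu*\|\nabla f(x)\|^\alpha, \tag{1}$$

stopped when $\nabla f(x)=0$. The worst-case time $T_\nu(\mu)\in(0,\infty]$ is the supremum, over $f\in\mathcal P_\mu$ and $x(0)$, of the time needed to reach a minimum point. Throughout,

$$a=\alpha G\mu .$$

The condition $\|\nu\|\le1$ says that the peak-to-peak gain from $\|\nabla f\|^\alpha$ to $\theta$ is at most $G$. The choice $\nu=\delta_0$ gives the classical flow $\dot x=-G\nabla f$. The first design of [6] corresponds to $\nu(ds)=\lambda e^{-\lambda s}ds$ and $G=\rho/\lambda$.

Let $r=r_\nu$ solve

$$\dot r=-a\,\nu*r,\qquad r(0)=1, \tag{2}$$

and let $\tau_\nu(a)\in(0,\infty]$ be its first zero. We use two standard facts [17, Ch. 3]. Equation (2) has a unique locally absolutely continuous solution. For locally integrable $N$,

$$\dot w=-a\,\nu*w+N\quad\Longrightarrow\quad w=w(0)\,r+r*N. \tag{3}$$

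If $\nu\ge0$, then $0\le r\le1$ up to time $\tau_\nu(a)$. Rescaling time shows that $a\tau_\nu(a)=\tau_{\tilde\nu}(1)$, where $\tilde\nu$ is the image of $\nu$ under $s\mapsto as$.

**Lemma 1.** *For $f(x)=\mu\|x\|^2/2$ and any $x(0)\ne0$, the convergence time of (1) equals $\tau_\nu(a)$. Every filter satisfies*

$$T_\nu(\mu)\ge\tau_\nu(a)\ge\tau_{\nu^+}(a),$$

*with equalities if $\nu\ge0$.*

*Proof.* While $\nabla f\neq0$, the right side of (1) is a causal, locally Lipschitz functional of the path. Hence there is a unique maximal solution with $\nabla f\ne0$, on some interval $[0,t^*)$. Put $u=\|\nabla f\|^\alpha$ and $w=(2\mu(f-f^*))^{\alpha/2}$. Then $u\ge w>0$ and

$$\dot w=-a\,(u/w)^{(2-\alpha)/\alpha}\;\nu*u .$$

For the quadratic, $u=w$ and $x(t)=r(t)^{1/\alpha}x(0)$. This proves the first claim and the first inequality.

By (3), $r_\nu=r_{\nu^+}+a\,r_{\nu^+}*\nu^-*r_\nu$. If $\tau_\nu<\tau_{\nu^+}$, the right side would be positive at $\tau_\nu$, which is impossible. This proves the second inequality.

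Finally, let $\nu\ge0$ and $\tau_\nu(a)<\infty$. Then $\dot w\le-a\,\nu*w$, so (3) gives $w\le w(0)r$ as long as $t<t^*$ and $t\le\tau_\nu(a)$. Therefore $t^*\le\tau_\nu(a)$. Moreover,

$$\|\dot x\|=-\dot f/\|\nabla f\|\le-\tfrac{d}{dt}\sqrt{2(f-f^*)/\mu},$$

so $x(t)$ has a limit as $t\uparrow t^*$. The gradient vanishes at the limit, since otherwise the solution could be continued. By the PL inequality, the limit is a minimum point. ∎

All lower bounds below are proved for $\tau_\nu$. They therefore hold in every dimension on the quadratics $\mu\|x\|^2/2$, and hence on the class of [6] for every smoothness constant $L\ge\mu$.

For a nonnegative filter and $t>0$, define $F(t)=\nu([0,t])$ and

$$m=F(t),\qquad \varepsilon=a\int_{[0,t]}s\,\nu(ds),\qquad J=a\int_{[0,t]}(t-s)\left(e^{ams}-1\right)\nu(ds). \tag{4}$$

All three quantities are nonnegative and nondecreasing in $t$.

**Lemma 2.** *If $\nu\ge0$ and $t\le\tau_\nu(a)$, then*

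$$\left|e^{amt}r(t)-(1+\varepsilon-J)\right|\le4\varepsilon^2e^{amt}.$$

*Proof.* Rescale so that $a=1$. On $[0,t]$, put $q(s)=\nu((s,t])$ and $e_m(s)=e^{-ms}$. Then $\int_0^tq=\varepsilon$, and integrating (2) gives

$$r+m\,(1*r)=1+q*r .$$

The inverse of the operator $v\mapsto v+m(1*v)$ is $v\mapsto v-m\,e_m*v$. Hence $r=e_m+p*r$, where $p=q-m\,e_m*q$ satisfies $\int_0^t|p|\le2\varepsilon$. Substituting once more and using $0\le r\le1$, we obtain

$$r=e_m+p*e_m+p*p*r,\qquad |p*p*r|\le4\varepsilon^2 .$$

With $h(s)=se^{-ms}$ we have $p*e_m=q*h'$. By Fubini's theorem,

$$(p*e_m)(t)=\int_{[0,t]}[h(t)-h(t-s)]\,\nu(ds)=e^{-mt}(\varepsilon-J).\qquad∎$$

## III. Design of the fastest GM for known μ

Consider the GM whose filter is a pure delay,

$$\theta(t)=G\left\|\nabla f\!\left(x\!\left(t-\tfrac{5}{8a}\right)\right)\right\|^\alpha\quad\text{for }t\ge\tfrac{5}{8a}, \tag{5}$$

with $\theta=0$ before that time.

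**Theorem 1.** *Every filter satisfies*

$$T_\nu(\mu)\ge\frac{7}{4\alpha G\mu}.$$

*Equality holds if and only if $\nu=\delta_{5/(8a)}$, which is design (5).*

*Proof.* Rescale so that $a=1$. For $\nu=\delta_{5/8}$ and $0\le t\le15/8$,

$$r(t)=1-\left(t-\tfrac58\right)_++\tfrac12\left(t-\tfrac54\right)_+^2,$$

whose first zero is $7/4$.

Now let $\nu\ge0$ and suppose $T:=\tau_\nu(1)\le7/4$. We show that $\nu=\delta_{5/8}$. By Lemma 1 this also settles signed filters, because $\nu^+=\delta_{5/8}$ forces $\nu^-=0$.

Let $S$ be a random variable whose law agrees with $\nu$ on $[0,T)$ and has its remaining mass at $T$. Let $U_j$ be the $j$-fold integral of $r$ from $0$, with $U_j(t)=0$ for $t\le0$. Integrating (2) gives $r(t)=1-\mathbb E\,U_1(t-S)$ on $[0,T]$, and hence

$$U_j(t)=\frac{t_+^j}{j!}-\mathbb E\,U_{j+1}(t-S),\qquad t\le T,\quad j\ge1. \tag{6}$$

On $(-\infty,T]$, the function $U_1$ is nondecreasing, $U_2$ is nonnegative and convex, and $U_3(t)\le t_+^3/6$.

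Take independent copies $S_1,S_2,S_3$ of $S$, and put

$$Z=T-S_1-S_2,\qquad W=Z-S_3,\qquad z=\mathbb EZ,\qquad M=\mathbb E(T-S)=\frac{T+z}{2}.$$

From $r(T)=0$ and (6) we get $M=1+\mathbb E\,U_2(Z)$, that is,

$$T=2-z+2\,\mathbb E\,U_2(Z). \tag{7}$$

*Step 1: rough bounds.* Since $T<2$, (7) gives $z>0$. On $[0,T]$ we have $U_1'=r\ge1-U_1$. Thus $U_1(t)\ge1-e^{-t}$ and $U_2(t)\ge t-1+e^{-t}$. Jensen's inequality in (7) yields

$$T\ge z+2e^{-z}\ge1+\ln2>\tfrac53 .$$

The function $z+2e^{-z}$ increases for $z\ge\ln2$ and exceeds $1.76$ at $z=1.1$. Hence $z<1.1$ and $M<1.425$.

*Step 2: a square and a cubic remainder.* Let $D(y)=y_+^2-y+\frac14$. This function is convex and nonnegative, equals $(y-\frac12)^2$ for $y\ge0$, and vanishes only at $\frac12$. Inserting (6) with $j=2$ into (7) gives

$$T-\tfrac74\ge\mathbb E\,D(Z)-\tfrac13\,\mathbb E\,W_+^3. \tag{8}$$

*Step 3: the square controls the remainder.* The variable $T-S_3$ is independent of $Z$ and is at least $W_+$. Therefore

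$$M\,\mathbb E\,D(Z)\ge\mathbb E[W_+D(Z)].$$

The variable $W$ is symmetric in $S_1,S_2,S_3$, and the three numbers $T-S_i-S_j$, $i<j$, have average $(T+2W)/3$. By symmetry and convexity,

$$\mathbb E[W_+D(Z)]\ge\mathbb E\left[W_+\,D\!\left(\tfrac{T+2W}{3}\right)\right].$$

For $0\le W\le T$ we have $\frac{T+2W}{3}-\frac12\ge0.7\,W$. Indeed, both sides are affine in $W$, and $T>5/3$ gives the inequality at both endpoints. Hence $M\,\mathbb E D(Z)\ge0.49\,\mathbb EW_+^3$, and

$$\tfrac13\,\mathbb E\,W_+^3\le\frac{1.425}{1.47}\,\mathbb E\,D(Z)\le0.97\,\mathbb E\,D(Z).$$

Now (8) gives $0\ge T-\frac74\ge0.03\,\mathbb E\,D(Z)$. So $T=7/4$ and $Z=1/2$ almost surely. Thus $S_1+S_2=5/4$, and independence forces $S=5/8$ almost surely. ∎

**Remark 1.** Two comments relate Theorem 1 to [6].

- For $\alpha=2$ and fixed gain $G=\rho/\lambda$, the best tuning of the bound in [6, Theorem 3] has order $L/(G\mu^2)$. Design (5) needs at most $7/(8G\mu)$, without convexity or a global smoothness constant.
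- The bound printed in [6, Theorem 4] tends to $0$ as $\alpha\to0$, which Theorem 1 rules out. In its proof, the chain rule gives a factor $\alpha$ where $4/\alpha$ is written. The two agree at $\alpha=2$.

**Example 1.** For the exponential filter $\lambda e^{-\lambda s}ds$ of [6], equation (2) becomes

$$\ddot r+\lambda\dot r+a\lambda r=0,\qquad r(0)=1,\quad\dot r(0)=0 .$$

There is no zero if $a\le\lambda/4$. Otherwise, writing $\lambda=4a\cos^2\varphi$ with $0<\varphi<\pi/2$ gives $aT_\nu(\mu)=(\pi-\varphi)/\sin2\varphi$. The minimum is about $2.30$, against $1.75$ for the delay.

## IV. Design of fixed-time GM for unknown μ

The delay in (5) depends on $\mu$. When one filter must serve many values of $\mu$, we measure it by the normalized time $aT_\nu(\mu)$. By Theorem 1, this is $7/4$ times its slowdown relative to the filter tuned to $\mu$.

The following lemma limits the range of $a$ on which one filter can be fast.

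**Lemma 3.** *Let $\nu\ge0$ be a filter with $a\tau_\nu(a)\le R$ for all $a\in[\underline a,\overline a]$, where $0<\underline a<\overline a$. Put $m_0=F(R/(2\overline a))$ and $m_1=F(R/\underline a)$. Then*

$$\ln\frac{\overline a}{\underline a}\le R(R+3)e^{R/2}+\int_{R/2}^R\frac{R-y}{y}\int_{m_0}^{m_1}e^{vy}\,dv\,dy. \tag{9}$$

*Proof.* Fix $a$ with $a\tau_\nu(a)\le R$. Lemma 2 at $t=\tau_\nu(a)$ gives

$$1\le J+4\varepsilon^2e^R. \tag{10}$$

By monotonicity, (10) still holds when the quantities (4) are evaluated at $t=R/a$, as they are from now on. It implies $1\le J+2\varepsilon e^{R/2}$, because the number $2\varepsilon e^{R/2}$ is either at least $1$ or at least its own square.

Write $y=as$ in the integral defining $J$. For $y\le R/2$,

$$(R-y)(e^{my}-1)\le Re^{R/2}y,$$

so this part contributes at most $Re^{R/2}\varepsilon$. For $R/2<y\le R$, use

$$y\,(m-F(s-))=as\,\nu([s,R/a])\le\varepsilon .$$

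Together these give $1\le(R+2)e^{R/2}\varepsilon+e^{\varepsilon}B$, where

$$B=\int_{\{R/2<as\le R\}}(R-as)\,e^{asF(s-)}\,\nu(ds).$$

Multiplying by $e^{-\varepsilon}$ and using $1-\varepsilon\le e^{-\varepsilon}\le1$, we obtain

$$1\le(R+3)e^{R/2}\varepsilon+B .$$

Integrate this inequality over $[\underline a,\overline a]$ against $da/a$. By Tonelli's theorem,

$$\int_0^\infty\varepsilon\,\frac{da}{a}=\int_{(0,\infty)}s\cdot\frac Rs\,\nu(ds)\le R .$$

With $I=(R/(2\overline a),R/\underline a]$, the substitution $y=as$ gives

$$\int_{\underline a}^{\overline a}B\,\frac{da}a\le\int_{R/2}^R\frac{R-y}{y}\int_Ie^{yF(s-)}\,\nu(ds)\,dy .$$

The quantile map $Q(v)=\inf\{s:F(s)\ge v\}$ carries Lebesgue measure on $(m_0,m_1]$ to the restriction of $\nu$ to $I$, and $F(Q(v)-)\le v$. So the inner integral is at most $\int_{m_0}^{m_1}e^{vy}dv$. ∎

We will use the following estimate. For $j=1,2$, as $R\to\infty$ and $m\to1$,

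$$\int_{R/2}^R\frac{R-y}{y^j}\,e^{my}\,dy=(1+o(1))\frac{e^{mR}}{R^j}. \tag{11}$$

It follows from the substitution $v=R-y$ and dominated convergence.

The upper bounds rest on the next lemma.

**Lemma 4.** *Consider a sequence of triples $(\nu,a,t)$ with nonnegative filters $\nu$. Put $R=at$ and suppose that, in the notation (4),*

$$R\to\infty,\qquad m\to1,\qquad\varepsilon e^{R/2}\to0 .$$

*Suppose also that $\nu(ds)\ge\omega\,ds/s$ on $[t/2,t]$, for numbers $\omega$ with $\liminf\omega e^{mR}/R>1$. Then eventually $\tau_\nu(a)<t$.*

*Proof.* By (11),

$$J\ge\omega\int_{R/2}^R\frac{R-y}{y}(e^{my}-1)\,dy=(1+o(1))\frac{\omega e^{mR}}{R},$$

so $\liminf J>1$. Whenever $t\le\tau_\nu(a)$, Lemma 2 gives

$$0\le e^{mR}r(t)\le1+\varepsilon-J+4\varepsilon^2e^R .$$

The right side is eventually negative. ∎

### A. Design for a range of μ

Suppose that $\mu$ is known to lie in $[\mu_0,K\mu_0]$, and define

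$$R^*(K)=\inf_\nu\ \sup_{\mu_0\le\mu\le K\mu_0}\ \alpha G\mu\,T_\nu(\mu).$$

By Lemma 1 and rescaling, this depends only on $K$. Theorem 1 gives $R^*(1)=7/4$.

**Theorem 2.** *As $K\to\infty$,*

$$R^*(K)=\ln_2K+2\ln_3K+o(1).$$

*Proof.* Fix $b\ne0$ and put $R=\ln_2K+2\ln_3K+b$. Then $e^R/R^2\sim e^b\ln K$.

*Lower bound.* Let $b<0$ and suppose $R^*(K)<R$. By Lemma 1, some nonnegative filter satisfies the hypothesis of Lemma 3 with $\overline a/\underline a=K$. The inner integral in (9) is at most $e^y/y$. By (11),

$$\ln K\le(1+o(1))\,e^R/R^2=(e^b+o(1))\ln K,$$

where the error terms do not depend on the filter. This is impossible for large $K$.

*Upper bound.* Let $b>0$ and choose $1<c<e^b$. For $s\ge0$, define

$$F(s)=\min\left\{1,\ \frac1R\ln\left(\frac{e^R}{R}+cR^2\ln\max\{s,1\}\right)\right\}.$$

This is the distribution function of a filter with an atom of mass $1-(\ln R)/R$ at $0$. Its remaining mass has a density $k$ on $(1,s_1)$, where

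$$s\,k(s)=cR\,e^{-RF(s)},\qquad \ln s_1=\frac{(1-1/R)\,e^R}{cR^2}.$$

Let $t=R/a$ be any point of $[2,s_1]$. Then $1-(\ln R)/R\le m\le1$. Since $sk(s)\le cR^2e^{-R}$, we have $\varepsilon\le cR^3e^{-R}$. On $(t/2,t)$ we have $sk(s)\ge\omega:=cRe^{-mR}$, and $\omega e^{mR}/R=c>1$.

Lemma 4 therefore applies to every sequence of such choices with $K\to\infty$. Hence, for large $K$, $a\tau_\nu(a)<R$ throughout $[R/s_1,R/2]$. The endpoints have ratio $s_1/2$, which exceeds $K$ because $\ln s_1\sim(e^b/c)\ln K$. Lemma 1 and rescaling give $R^*(K)\le R$. ∎

### B. Design for all μ

Now suppose that no positive lower bound on $\mu$ is available. Consider the nonnegative filter $\nu_*$ of mass $1$ defined by

$$\nu_*((t,\infty))=\frac{1}{\ln\ln(t+e^e)},\qquad t\ge0. \tag{12}$$

For small $a$, put

$$\Phi(a)=\ln_2\frac1a+3\ln_3\frac1a .$$

**Theorem 3.** *Fix $G>0$ and $0<\alpha\le2$. Every filter $\nu$, chosen independently of $\mu$, satisfies*

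$$\limsup_{\mu\to0}\ \left[aT_\nu(\mu)-\Phi(a)\right]\ge1. \tag{13}$$

*For the filter (12), $T_{\nu_*}(\mu)$ is finite for every $\mu>0$, and (13) holds with equality.*

*Proof. Lower bound.* Suppose that (13) fails. By Lemma 1, there are a nonnegative filter $\nu$ and a number $b<1$ with $a\tau_\nu(a)\le\Phi(a)+b$ for all small $a$. Choose $d>0$ so small that

$$c:=e^{1-b}\,\frac{1-e^{-d}}{d}>1 .$$

For large integers $j$, put

$$z_j=jd,\qquad a_j=\exp(-e^{z_j}),\qquad R_j=z_j+3\ln z_j+b,\qquad\eta_j=1-F(1/a_j).$$

The sequence $\eta_j$ is nonnegative and nonincreasing.

On the interval $[R_ja_j,\,a_{j-1}]$ we have $a\tau_\nu(a)\le R_j$, so Lemma 3 applies with $R=R_j$. In that lemma, $m_1=1-\eta_j$ and $m_0\ge1-\eta_{j-1}$. The left side of (9) is $(1-e^{-d})e^{z_j}-\ln R_j$, and the first term on the right is $o(e^{z_j})$. Thus

$$(1-e^{-d}-o(1))\,e^{z_j}\le(\eta_{j-1}-\eta_j)\int_{R_j/2}^{R_j}\frac{R_j-y}{y}\,e^{(1-\eta_j)y}\,dy .$$

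If $\eta_j$ had a positive limit, the right side would be $o(e^{z_j})$. So $\eta_j\to0$, and (11) applies. Since $e^{R_j}/R_j\sim e^bz_j^2e^{z_j}$, we obtain

$$\eta_{j-1}-\eta_j\ge(1-o(1))\,\frac{(1-e^{-d})\,e^{-b}}{z_j^2}\;e^{\eta_jR_j}. \tag{14}$$

We use (14) in two ways. First, $e^{\eta_jR_j}\ge1$. Summing over the indices beyond $j$ then gives $\liminf j\eta_j>0$.

Second, $e^y\ge ey$ for all $y$, and $R_j\sim z_j=jd$. Hence

$$\eta_{j-1}\ge\left(1+\frac{c-o(1)}{j}\right)\eta_j .$$

Multiplying these inequalities gives $\eta_j=O(j^{-c'})$ for any $1<c'<c$. So $j\eta_j\to0$, a contradiction.

*Upper bound.* The density of $\nu_*$ is

$$k(s)=\frac{1}{(s+e^e)\,\ln(s+e^e)\,[\ln\ln(s+e^e)]^2}.$$

Fix $b>1$. Put $z=\ln_2(1/a)$, $R=z+3\ln z+b$ and $t=R/a$, and let $a\to0$. Uniformly for $s\in[t/2,t]$,

$$\ln(s+e^e)\sim e^z,\qquad\ln\ln(s+e^e)=z+o(1).$$

It follows that

$$\omega:=\min_{[t/2,t]}s\,k(s)\sim e^{-z}z^{-2},\qquad m=1-\frac1{z+o(1)},\qquad mR=R-1+o(1).$$

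Therefore $\omega e^{mR}/R\to e^{b-1}>1$.

Next, $sk(s)\le1/\ln(s+e^e)\le1$. Splitting the integral for $\varepsilon$ at $\sqrt t$ gives

$$\varepsilon\le a\left(\sqrt t+\frac{2t}{\ln t}\right)=O(ze^{-z}),$$

so $\varepsilon e^{R/2}=O(z^{5/2}e^{-z/2})\to0$.

Lemmas 4 and 1 now give $aT_{\nu_*}(\mu)<\Phi(a)+b$ for all small $\mu$. As $b>1$ was arbitrary, equality holds in (13). Finally, $\mathcal P_\mu$ shrinks as $\mu$ grows, so $T_{\nu_*}(\mu)$ is finite for every $\mu>0$. ∎

**Remark 2.** Two comments concern the structure and scope of these results.

- The function $\ln\ln(t+e^e)$ is a Bernstein function, so its reciprocal is completely monotone and is a mixture of exponentials [18]. The filter (12) is thus an average, over $\lambda$, of the exponential filters of [6]. By Example 1, each of those filters fails for small $\mu$, although their average never does.
- The lower bounds concern linear time-invariant filters of finite peak gain that start from rest, and they can fail outside this class. The fractional integrator of [6] has infinite gain, and its time on $\mu\|x\|^2/2$ is proportional to $\mu^{-1/(1+\beta)}$. The rule $\theta\equiv G\|\nabla f(x(0))\|^\alpha$, which stores the initial gradient norm forever, takes time $1/a$ on the same function.

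**Example 2.** A natural way to give the fractional design finite gain is to add leakage:

$$\mathscr D^\beta\theta=-\lambda\theta+\rho\|\nabla f\|^\alpha,\qquad 0<\beta<1 .$$

This is a nonnegative filter with $G=\rho/\lambda$. Its tail is the Mittag-Leffler function $\nu((t,\infty))=E_{\beta,1}(-\lambda t^\beta)=O(t^{-\beta})$ [19].

Take $R=\beta'\ln(1/a)$ with $0<\beta'<\beta$, and $t=R/a$. Then $\varepsilon=O(Ra^\beta)$ and $J\le Re^R\varepsilon$. Both terms on the right of (10) tend to zero, so $a\tau_\nu(a)>R$ for small $a$. Consequently,

$$aT_\nu(\mu)\ge(\beta-o(1))\ln(1/a).$$

Leaky fractional memory therefore costs at least a logarithm, whereas (12) costs an iterated logarithm.

## V. Conclusion

We have optimized the fixed-time design of [6] over all linear time-invariant filters of a given peak gain that start from rest. For a known PL constant, a single delay is the unique optimum and takes $7/4$ time units. For an unknown constant, fixed-time convergence remains possible at finite gain, and its iterated-logarithm price is determined up to $o(1)$. Two questions are left open:

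- the exact value of $R^*(K)$ and its optimal filters for finite $K>1$;
- the best normalized time for a filter with a prescribed number of states.
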